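\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\seq}{\operatorname{seq}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\cS}{\mathcal{S}}

\title{Non-approximability results for stretched coupled-tasks\\ according to the number of stretch factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study makespan minimization on one processor for stretched coupled-tasks with a compatibility graph. On arbitrary graphs, we prove that the problem is $\NP$-hard to approximate within $1.0443$; the best previous bound known to us is $1+1/2820$. We then consider instances with three stretch factors in which tasks with the same factor are incompatible, and we determine the best possible error when the ratios between the factors tend to infinity. Let $u=0.1018\ldots$ satisfy $4u=e^{u-1}$. A randomized algorithm finds a schedule whose expected length is at most $(1+o(1))\OPT$ plus $u$ times the total length of the medium tasks, and no smaller coefficient is possible unless $\NP=\mathcal{RP}$. If that total length is at most the total idle time of the long tasks, the optimal performance ratio tends to $1+u/3=1.0339\ldots$, under the same hypothesis.
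\end{abstract}

\section{Introduction and model}

A radar or a sonar uses its processor twice for each measurement: once to send a pulse and once, after a fixed delay, to read the echo. Other measurements may use the processor during the delay, provided that their signals do not interfere with the pending one. Shapiro \cite{Shapiro} modelled such a measurement as a \emph{coupled-task}, that is, two sub-tasks separated by an idle time of prescribed length. Orman and Potts \cite{OP} classified the complexity of most of the resulting makespan problems. Simonin et al.\ \cite{SDGK} described interference by a \emph{compatibility graph} $G$ on the tasks.

Darties, Giroudeau, K\"onig and Simonin \cite{DGKS} studied \emph{stretched} coupled-tasks. Both sub-tasks and the idle time of a task $v$ have the same length $\alpha(v)$, its \emph{stretch factor}. The task therefore spans a half-open interval of length $3\alpha(v)$. In a feasible schedule no two sub-tasks overlap, and tasks that are not adjacent in $G$ have disjoint spans. The problem is denoted by $1|\alpha(t_i),G|C_{\max}$.

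Running the tasks one after another is a $3/2$-approximation. In \cite{DGKS} this ratio is lowered to $7/6$ on $1$-stage bipartite graphs and to $13/9$ on $2$-stage bipartite graphs, by treating idle times as knapsacks. The negative results of \cite{DGKS} concern exact solutions only. The same authors proved in \cite{GKDS} a non-approximability bound of $1+1/2820$, which holds already on $1$-stage bipartite graphs. We know of no larger published bound, even for arbitrary graphs.

We ask how far the ratio can be lowered. Reductions from packing problems are of limited help here. By \cite[Lemma 1]{DGKS}, a $\beta$-approximation for the generalized assignment problem gives the ratio $1+(1-\beta)/3$ on $1$-stage graphs. The strongest hardness result we know for that problem has $\beta=129/145$ and starts from Unique Games \cite{Vis}; this value corresponds to a ratio below $1.037$. We use a different source of hardness. A task executed inside two nested tasks must be compatible with both. Placing one task inside another therefore \emph{selects a set} of tasks that can go inside the pair, and a covering problem appears.

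\subsection{Contribution}

For a set $X$ of tasks, let $\seq(X)=\sum_{v\in X}3\alpha(v)$. We write $N(v)$ for the neighbourhood of $v$ and $\OPT$ for the optimal makespan.

An instance has \emph{$k$ levels} if its tasks are partitioned into independent sets $T_0,\dots,T_{k-1}$ of $G$, all tasks of $T_j$ have stretch factor $\alpha_j$, and $\alpha_0>\dots>\alpha_{k-1}$. This models $k$ kinds of sensors, where sensors of the same kind interfere. The instance is \emph{$\lambda$-separated} if $\alpha_{j-1}\ge\lambda\alpha_j$ for all $j\ge1$. With three levels we speak of \emph{long}, \emph{medium} and \emph{short} tasks, and we call the instance \emph{light} if $\seq(T_1)\le\seq(T_0)/3$. A $2$-stage bipartite instance with one stretch factor per vertex class is a $3$-level instance without edges between $T_0$ and $T_2$.

\begin{remark}\label{rem:forest}
Suppose that the spans of $v$ and $w$ meet and that $\alpha(v)<\alpha(w)$. No sub-task of $w$ fits in the idle time of $v$, so $v$ lies entirely in the idle time of $w$. A schedule of a $k$-level instance thus defines a rooted forest, by inclusion of spans, such that:
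\begin{enumerate}
\item every task is adjacent to all its ancestors;
\item the set $X$ of children of a task $w$ satisfies $\seq(X)\le\alpha(w)$.
\end{enumerate}
The makespan is at least the total length of the roots. Conversely, every such forest gives a schedule of exactly that length. We say that a child is \emph{packed} into its parent. With two levels, an optimal forest is given by a maximum flow.
\end{remark}

\begin{remark}\label{rem:is}
Tasks of one level have disjoint spans, so $\OPT\ge\seq(T_j)$ for every $j$.
\end{remark}

Throughout the paper, $u$ is the unique solution in $(0,1)$ of
\[
4u=e^{u-1},\qquad\text{and}\qquad t=1-u .
\]
We have $0.1018<u<0.1019$. We also define
\[
m_0=1,\qquad m_{i+1}=m_ie^{-m_i},\qquad \rho_n=\sum_{i=0}^n\frac{m_i}{9^i},\qquad \rho_\infty=\lim_{n\to\infty}\rho_n=1.04431\ldots
\]
Table \ref{tab} lists our results. Each lower bound holds for $\lambda$-separated instances, for any fixed $\lambda$. With three levels, the lower and upper bounds meet as $\lambda\to\infty$. Our hard instances contain triangles, so we do not improve the bound of \cite{GKDS} for bipartite graphs.

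\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{3.3cm}|p{5cm}|p{5.8cm}|}
\hline
\textbf{Instances}&\textbf{Lower bound}&\textbf{Approximation}\\
\hline
$3$ levels, $\lambda$-separated & additive error $u\seq(T_1)$ (Theo.~\ref{th:three}) & $(1+4/\sqrt\lambda)\OPT+u\seq(T_1)$ in expectation (Theo.~\ref{th:algo})\\
\hline
$3$ levels, $\lambda$-separated, light & $1+u/3=1.0339\ldots$ (Theo.~\ref{th:three}) & $1+u/3+4/\sqrt\lambda$ in expectation (Cor.~\ref{cor})\\
\hline
$4$ levels & $1+\frac1{9e}=1.0408\ldots$ (Theo.~\ref{th:many}) & \\
\hline
$2n+2$ levels & $\rho_n$ (Theo.~\ref{th:many}) & \\
\hline
arbitrary & $\rho_\infty=1.0443\ldots$ (Theo.~\ref{th:many}) & $3/2$ (see \cite{DGKS})\\
\hline
\end{tabular}
\caption{Summary of the results. In the middle column, achieving any smaller constant is $\NP$-hard.}
\label{tab}
\end{table}

Several ingredients come from earlier work. The set system behind the reduction is due to Feige \cite{Feige}. Trading the number of chosen sets against the uncovered fraction goes back to Guha and Khuller \cite{GK}. Independent rounding of the contents of bins, with its factor $1-1/e$, is used by Fleischer et al.\ \cite{FGMS}, and Feige and Vondr\'ak \cite{FV} beat that factor for generalized assignment by reusing spare capacity. Packing the shortest tasks by a maximum flow appears in \cite{GKDS}. The new parts are the nested construction of Section \ref{sec:red}, its analysis in Section \ref{sec:lb}, and the sharp rounding bound of Lemma \ref{lem:bins}.

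\subsection{Prerequisites}

\subsubsection{Performance ratio}

An algorithm has ratio $\rho$ if it always returns a feasible schedule of length at most $\rho\cdot\OPT$. A randomized algorithm must also always return a feasible schedule, but its makespan and running time are measured in expectation. Our lower bounds come from $\NP$-hard gaps. By Markov's inequality, they also apply to randomized algorithms unless $\NP=\mathcal{RP}$.

\subsubsection{Definition of problems and known results}

We use the following two results, besides standard facts on flows and linear programming.
\begin{enumerate}
\item An instance of \textsc{label cover} is a bipartite graph on $A\cup B$, with all degrees equal to $D_A$ in $A$ and to $D_B$ in $B$, together with a map $\pi_{ab}:\Sigma\to\Sigma'$ for every edge $ab$. Labels $\sigma_a\in\Sigma$ and $\sigma_b\in\Sigma'$ satisfy the edge $ab$ if $\pi_{ab}(\sigma_a)=\sigma_b$. For every $\delta>0$ there are constants $D_A,D_B,|\Sigma|,|\Sigma'|$ for which it is $\NP$-hard to distinguish instances where some labelling satisfies all edges from instances where every labelling satisfies at most a fraction $\delta$ of them \cite{ALMSS,Raz,Feige}.

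\item Let $D$ be a function of $n$ independent random variables that changes by at most $b$ when one variable changes. Then $\E e^{\theta(D-\E D)}\le e^{\theta^2nb^2/8}$ for all $\theta$ \cite{McD}. Summing this bound over $M$ such functions and optimizing $\theta$ gives
\begin{equation}\label{eq:max}
\E\max_iD_i\le\max_i\E D_i+b\sqrt{(n\ln M)/2}.
\end{equation}
\end{enumerate}

\section{A reduction from covering to nested coupled-tasks}\label{sec:red}

In this section we build the hard instances. We first state the covering problem in the form that we need, and then we turn each set into a forest of tasks.

\subsection{The set system}

The next lemma is essentially due to Feige \cite{Feige}; a version for families of varying size is \cite[Proposition 3.2]{EFS}. We give a proof because we also need bounded frequencies and a grouping of the sets.

\begin{lem}\label{lem:cover}
For every $\varepsilon\in(0,1/2)$ there is a constant $\Delta\ge2$ with the following property. Consider subsets $U_S$ of a set $U$, indexed by $S\in\cS=A\times\Sigma$, and let $K=|A|$. Assume that $|\Sigma|\le\Delta$, that $|U_S|=|U|/K\le\Delta$ for all $S$, and that every element lies in $U_S$ for at most $\Delta$ indices $S$. It is $\NP$-hard to distinguish between the following cases.
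\begin{itemize}
\item \textsc{Yes}: there are labels $\sigma_a$ such that the sets $U_{(a,\sigma_a)}$, $a\in A$, partition $U$.
\item \textsc{No}: every family $\mathcal F\subseteq\cS$ leaves at least a fraction $e^{-|\mathcal F|/K}-\varepsilon$ of $U$ uncovered.
\end{itemize}
\end{lem}

\begin{proof}
Let $M=2\ln(1/\varepsilon)/\varepsilon$ and take a \textsc{label cover} instance with $\delta=\varepsilon/(2M)$. Let $U$ consist of the pairs $(b,\chi)$ with $b\in B$ and $\chi:\Sigma'\to N(b)$, and let
\[
U_{(a,\sigma)}=\{(b,\chi): b\in N(a),\ \chi(\pi_{ab}(\sigma))=a\}.
\]
Each set has $D_AD_B^{|\Sigma'|-1}=|U|/K$ elements, and each element lies in at most $D_B|\Sigma|$ sets. If a labelling satisfies all edges, then $(b,\chi)\in U_{(a,\sigma_a)}$ exactly when $a=\chi(\sigma_b)$. This gives the \textsc{Yes} case.

Suppose now that every labelling satisfies at most a fraction $\delta$ of the edges. Let $\mathcal F\subseteq\cS$ and $H=|\mathcal F|/K$. We may assume $H\le\ln(1/\varepsilon)$. The \emph{list} of $a$ is $\{\sigma:(a,\sigma)\in\mathcal F\}$. Let $\nu_{b\beta}$ be the fraction of vertices $a\in N(b)$ whose list meets $\pi_{ab}^{-1}(\beta)$. Put $s_b=\sum_\beta\nu_{b\beta}$ and $\nu_b=\max_\beta\nu_{b\beta}$.

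Among the elements with first coordinate $b$, the uncovered fraction is $p_b=\prod_\beta(1-\nu_{b\beta})$. If $\nu_b<1$, then $1-\nu_{b\beta}\ge e^{-\nu_{b\beta}/(1-\nu_b)}$, so the weighted AM--GM inequality gives $e^{-s_b}\le p_b^{1-\nu_b}\le p_b+\nu_b$. The inequality $p_b\ge e^{-s_b}-\nu_b$ is trivial if $\nu_b=1$. By regularity the mean of $s_b$ is at most $H$, so the mean of $e^{-s_b}$ is at least $e^{-H}$.

It remains to bound the mean $\bar\nu$ of $\nu_b$. Give $b$ a label attaining $\nu_b$, and give $a$ a uniform label from its list, if that list is nonempty. At most a fraction $H/M$ of the edges meet a list longer than $M$. In expectation this labelling therefore satisfies a fraction at least $(\bar\nu-H/M)/M$ of the edges. Hence $\bar\nu\le H/M+M\delta\le\varepsilon$.
\end{proof}

\subsection{The scheduling instance}

Fix $k\ge3$, $\lambda\ge1$ and $\varepsilon\in(0,1/2)$, and take a set system from Lemma \ref{lem:cover}. Every task outside $T_0$ will have a \emph{type} $\tau$, which determines a set $\cS(\tau)$ of at most $\Delta$ indices. The types of level $1$ are the vertices $a\in A$, with $\cS(a)=\{a\}\times\Sigma$. The types of every level $j\ge2$ are the elements $\omega\in U$, with $\cS(\omega)=\{S:\omega\in U_S\}$. For a task $v$ of type $\tau$ we write $\cS(v)=\cS(\tau)$.

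\begin{enumerate}
\item Let $T_0$ consist of $n_0=\lceil\max\{\lambda,k^2\Delta^3/\varepsilon\}\rceil$ tasks. Put $T_0(S)=T_0$ for all $S$.

\item For $j=1,\dots,k-1$, suppose that all sets $T_{j-1}(S)$ have the same size $n_{j-1}$, and order each of them arbitrarily. Let $T_j$ contain a task $v=(\tau,p)$ for every type $\tau$ of level $j$ and every $p\in\{1,\dots,n_{j-1}\}^\Delta$. If $S$ is the $i$th index of $\cS(\tau)$, the \emph{$S$-parent} of $v$ is the task number $p_i$ of $T_{j-1}(S)$. Put $T_j(S)=\{v\in T_j:S\in\cS(v)\}$. All these sets have size $n_j=|T_j|/K\ge n_{j-1}^2$.

\item Taking $S$-parents repeatedly gives the \emph{$S$-ancestors} of $v\in T_j(S)$, one in each of $T_{j-1}(S),\dots,T_0(S)$. Join $v$ in $G$ to its $S$-ancestors, for every $S\in\cS(v)$.

\item Let $W=3^k\prod_j|T_j|$ and $\alpha_j=W/(3^{j+1}|T_j|)$. Thus $\seq(T_j)=3^{-j}W$.

\item Call $v$ \emph{bad} if, for two distinct indices $S,S'\in\cS(v)$, an $S$-ancestor of $v$ is equal or adjacent to an $S'$-ancestor of $v$. Delete all bad tasks simultaneously.
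\end{enumerate}

In the rest of this section, the sets $T_j$, the sets $T_j(S)$ and the $S$-ancestors refer to the instance before the deletion. The numbers $n_j$ are constants, so the number of tasks and the stretch factors are polynomially bounded integers. Since $\alpha_{j-1}/\alpha_j=3|T_j|/|T_{j-1}|\ge n_0$, we obtain a $\lambda$-separated $k$-level instance. Step 2 gives the following property.

\begin{quote}
(P) If $v$ is uniform among the tasks of $T_j$ of a given type, then its $S$-parents, $S\in\cS(v)$, are independent and uniform in the sets $T_{j-1}(S)$.
\end{quote}

In particular, every task of $T_{j-1}(S)$ is the $S$-parent of exactly $n_j/n_{j-1}$ tasks. Moreover, the $S$-ancestor at level $i$ of the random task $v$ is uniform in $T_i(S)$.

Given a schedule, call a task a \emph{head} if it is a child of a root in the forest of Remark \ref{rem:forest}. Let $r_j$ and $h_j$ be the numbers of roots and of heads in $T_j$, divided by $|T_j|$. Then $r_0=1$ and $h_0=0$. Put $h_k=0$ and $H_j=\sum_{1\le i\le j}h_i$, so that $H_{-1}=H_0=0$. The makespan satisfies
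\begin{equation}\label{eq:cost}
C_{\max}\ge W\sum_{j=0}^{k-1}3^{-j}r_j .
\end{equation}

\begin{lem}\label{lem:gap}
In the \textsc{Yes} case, $\OPT=W$. In the \textsc{No} case, every schedule satisfies
\begin{align}
r_j+h_j&\ge e^{-H_{j-1}}-2\varepsilon &&(0\le j<k),\label{eq:cover}\\
\sum_{i=1}^{j}3^{-i}(r_{i-1}-h_i)&\ge0 &&(1\le j\le k).\label{eq:space}
\end{align}
\end{lem}

\begin{proof}
$\bullet$ Consider the \textsc{Yes} case. For every task $v\notin T_0$, exactly one of the chosen indices $S=(a,\sigma_a)$ lies in $\cS(v)$. Pack $v$ into its $S$-parent. The ancestors of $v$ in this forest are its $S$-ancestors, which are adjacent to $v$. Every task of $T_{j-1}$ gets $|T_j|/|T_{j-1}|$ children: this number is $Kn_1/n_0$ for $j=1$ and $n_j/n_{j-1}$ for $j\ge2$. Their total length is exactly $\alpha_{j-1}$. We obtain a schedule of length $\seq(T_0)=W$, which stays feasible when the bad tasks are deleted. No task of $T_0$ is bad, so it is optimal by Remark \ref{rem:is}.

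$\bullet$ Consider the \textsc{No} case and fix a schedule. The heads of levels at most $j$ have disjoint spans inside the idle times of the roots of levels at most $j-1$. This is \eqref{eq:space}. We prove \eqref{eq:cover} in three steps.

\begin{enumerate}
\item \emph{At most a fraction $\varepsilon$ of each level is bad.} Take $v$ as in (P), two distinct indices $S,S'\in\cS(v)$, and two levels $i\le i'<j$. The $S$-ancestor at level $i$ is uniform among at least $n_0$ tasks, and it is independent of the $S'$-ancestor at level $i'$. The latter is equal or adjacent to at most $\Delta$ tasks of $T_i$. By a union bound, $v$ is bad with probability at most $\Delta^2k^2\cdot\Delta/n_0\le\varepsilon$. This proves \eqref{eq:cover} for $j\le1$, where every remaining task is a root or a head.

\item \emph{A head serves a single index.} Let $v$ be a head packed into the root $x$. Then $x$ is an $S$-ancestor of $v$ for some $S$, which is unique because $v$ is not bad. Call $S$ the \emph{index} of $v$. Let $w$ be a proper descendant of $v$ in the schedule. Both $v$ and $x$ are adjacent to $w$, so $v$ is an $S'$-ancestor and $x$ is an $S''$-ancestor of $w$, for some $S'$ and $S''$. Since $v$ and $x$ are adjacent and $w$ is not bad, $S'=S''$. Hence $x$ is an $S'$-ancestor of $v$, and $S'=S$.

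Call $w$ \emph{served} if, for some $S\in\cS(w)$, an $S$-ancestor of $w$ is a head of index $S$. We have shown that a task which is not served is bad, a root or a head.

\item \emph{Many tasks are not served.} Let $j\ge2$. Let $\eta_S$ be the fraction of tasks of $T_{j-1}(S)$ that are heads of index $S$, or have such a head as an $S$-ancestor. A head of index $S$ at level $i<j$ contributes at most $1/n_i=K/|T_i|$ to $\eta_S$. Therefore $\sum_S\eta_S\le KH_{j-1}$. By (P), the fraction of $T_j$ that is not served equals
\[
\frac1{|U|}\sum_{\omega\in U}\ \prod_{S\in\cS(\omega)}(1-\eta_S).
\]
This is the expected fraction of $U$ left uncovered by a random family $\mathcal F$ that contains each $S$ independently with probability $\eta_S$. By Lemma \ref{lem:cover} and Jensen's inequality, it is at least $\E e^{-|\mathcal F|/K}-\varepsilon\ge e^{-H_{j-1}}-\varepsilon$. Removing the bad tasks gives \eqref{eq:cover}.\qedhere
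\end{enumerate}
\end{proof}

\section{On the limits of approximation according to the number of levels}\label{sec:lb}

We now minimize the right-hand side of \eqref{eq:cost} subject to \eqref{eq:cover} and \eqref{eq:space}. We treat three levels first (Theorem \ref{th:three}), and then any even number of levels (Theorem \ref{th:many}).

\subsection{Three levels}

The constant $u$ comes from the following trade-off. Leave a fraction $x$ of the medium tasks outside the long ones. The other medium tasks then miss a fraction $e^{x-1}$ of the short tasks. In return, room is gained for a fraction $3x$ of the short tasks inside the long tasks, and for a fraction $x$ inside the medium tasks left outside. These quantities balance at $x=u$.

\begin{thm}\label{th:three}
Let $\lambda\ge1$ and $0\le u'<u$ be fixed. On light $\lambda$-separated $3$-level instances, it is $\NP$-hard to find a schedule of length at most $(1+u'/3)\OPT$. It is also $\NP$-hard to find one of length at most $\OPT+u'\seq(T_1)$.
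\end{thm}

\begin{proof}
Use the construction with $k=3$ and $\varepsilon<(u-u')/3$. The medium tasks have total length at most $W/3$, so the instance is light. In the \textsc{Yes} case, both lengths in the statement are at most $(1+u'/3)W$.

In the \textsc{No} case, \eqref{eq:space} for $j=2$ and \eqref{eq:cover} for $j=1$ give
\[
h_2\le3(1-h_1)+r_1\le4r_1+6\varepsilon .
\]
Since $h_1\le1-r_1$, inequality \eqref{eq:cover} for $j=2$ gives $r_2\ge e^{r_1-1}-4r_1-8\varepsilon$. The function $e^{x-1}-x$ decreases on $[0,1]$. Hence, if $r_1\le u$,
\[
3r_1+r_2\ge e^{r_1-1}-r_1-8\varepsilon\ge e^{u-1}-u-8\varepsilon=3u-8\varepsilon .
\]
The same bound is trivial if $r_1>u$. By \eqref{eq:cost},
\[
C_{\max}\ge\Bigl(1+\frac{3r_1+r_2}{9}\Bigr)W\ge\Bigl(1+\frac u3-\varepsilon\Bigr)W>\Bigl(1+\frac{u'}3\Bigr)W .\qedhere
\]
\end{proof}

\subsection{An arbitrary number of levels}

\begin{thm}\label{th:many}
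Let $n\ge1$ and $\lambda\ge1$ be fixed. On $\lambda$-separated instances with $2n+2$ levels, it is $\NP$-hard to achieve any fixed ratio smaller than $\rho_n$. Consequently, $1|\alpha(t_i),G|C_{\max}$ is $\NP$-hard to approximate within any fixed ratio smaller than $\rho_\infty$, even with polynomially bounded stretch factors.
\end{thm}

\begin{proof}
Use the construction with $k=2n+2$. It suffices to prove that $\sum_j3^{-j}r_j\ge\rho_n-3\varepsilon$ in the \textsc{No} case.

We compare $(r,h)$ with the point $(r^*,h^*)$ defined by $r^*_{2i}=h^*_{2i+1}=m_i$ for $0\le i\le n$, all other coordinates being zero. Its cost is $\sum_j3^{-j}r^*_j=\rho_n$. Put $\mu_{2i}=\mu_{2i+1}=m_i$. Since $m_i=\exp(-m_0-\dots-m_{i-1})$, we have $r^*_j+h^*_j=\mu_j=e^{-H^*_{j-1}}$. Bounding the exponential in \eqref{eq:cover} by its tangent at $H^*_{j-1}$ gives
\begin{equation}\label{eq:tangent}
r_j+h_j+\mu_jH_{j-1}\ \ge\ r^*_j+h^*_j+\mu_jH^*_{j-1}-2\varepsilon .
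\end{equation}

Define multipliers by
\[
\theta_n=\frac34,\qquad \theta_{i-1}=\frac23+\frac{(1-m_i)\theta_i}{9}\quad(1\le i\le n),\qquad \gamma_{2i}=\gamma_{2i+1}=\theta_i .
\]
We have $\theta_{n-1}\le3/4$, and the sequence $(m_i)$ decreases. By downward induction, $0<\theta_0\le\dots\le\theta_n=3/4$. Consider the linear forms
\[
\Lambda=\sum_{j=0}^{k-1}3^{-j}\gamma_j(r_j+h_j+\mu_jH_{j-1}),\qquad
\Pi=\sum_{j=1}^{k}3(1-\gamma_{j-1})\,3^{-j}(r_{j-1}-h_j).
\]
The weights $3(1-\gamma_{j-1})$ are positive and nonincreasing. Summation by parts and \eqref{eq:space} therefore give $\Pi\ge0$. Also, $\Pi$ vanishes at $(r^*,h^*)$.

We claim that $\Lambda+\Pi=\sum_j3^{-j}r_j$ identically. The coefficient of $r_j$ is clearly $3^{-j}$. For $1\le j<k$, the coefficient of $h_j$ vanishes exactly when
\begin{equation}\label{eq:dual}
\Gamma_j=3-3\gamma_{j-1}-\gamma_j,\qquad\text{where }\ \Gamma_j=\sum_{l=j+1}^{k-1}3^{j-l}\gamma_l\mu_l .
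\end{equation}
Both sides are zero for $j=2n+1$. Suppose that $\Gamma_{2i+1}=3-4\theta_i$ for some $i\ge1$. The recurrence $\Gamma_{j-1}=(\gamma_j\mu_j+\Gamma_j)/3$ gives
\begin{align*}
\Gamma_{2i}&=1-\frac{(4-m_i)\theta_i}{3}=3-3\theta_{i-1}-\theta_i,\\
\Gamma_{2i-1}&=\frac13-\frac{4(1-m_i)\theta_i}{9}=3-4\theta_{i-1}.
\end{align*}
This proves \eqref{eq:dual} and the claim. In particular $\Lambda(r^*,h^*)=\rho_n$. By \eqref{eq:tangent},
\[
\sum_j3^{-j}r_j\ \ge\ \Lambda(r,h)\ \ge\ \rho_n-2\varepsilon\sum_j3^{-j}\gamma_j\ \ge\ \rho_n-3\varepsilon .\qedhere
\]
\end{proof}

\section{A matching approximation algorithm for three separated levels}\label{sec:algo}

In this section we show that the constant $u$ of Theorem \ref{th:three} is the right one for large $\lambda$. The algorithm rounds a linear program, but deliberately leaves a fraction $u$ of the medium tasks outside the long ones. The difficulty is to prove that the idle time of these tasks is used well on every instance. We isolate this as a statement on bins (Lemma \ref{lem:bins}), and then return to scheduling (Theorem \ref{th:algo}).

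\subsection{Random bins}

We need two estimates. The first one bounds the variance of the weight missed by a family of random sets.

\begin{lem}\label{lem:var}
Let $B_1,\dots,B_n$ be independent random subsets of a finite set $Z$, each of size at most $c$. Let $I_z$ be the indicator of the event $z\notin B_1\cup\dots\cup B_n$. For all weights $\xi_z\ge0$,
\[
\Var\Bigl(\sum_z\xi_zI_z\Bigr)\le c\sum_z\xi_z^2\Var(I_z).
\]
\end{lem}

\begin{proof}
Let $p_{iz}=\Pr(z\in B_i)$, and let $B_i'$ be an independent copy of $B_i$. For weights $w_z\ge0$, symmetry and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:one}
\Var w(B_i)=\E\bigl[\max\{0,w(B_i)-w(B_i')\}^2\bigr]\le\E\bigl[w(B_i\setminus B_i')^2\bigr]\le c\sum_zw_z^2p_{iz}(1-p_{iz}).
\end{equation}
Reveal the sets in order. At step $i$, the conditional expectation of $\xi_zI_z$ changes by
\[
M_{iz}=-w_z\bigl(\mathbf 1[z\in B_i]-p_{iz}\bigr),\qquad w_z=\xi_z\,\mathbf 1[z\notin B_1\cup\dots\cup B_{i-1}]\prod_{l>i}(1-p_{lz}).
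\]
These weights are nonnegative and are determined by the earlier sets. Applying \eqref{eq:one} conditionally gives $\E(\sum_zM_{iz})^2\le c\sum_z\E M_{iz}^2$. Martingale increments are orthogonal, so summing over $i$ proves the lemma.
\end{proof}

The second estimate will bound the contribution of a single item in Lemma \ref{lem:bins}. Let $(a_y)$ be finitely many positive numbers with sum $d\le1$. Let $O$ contain each $y$ independently with probability $u$, and put
\[
F=\sum_{y\in O}a_y,\qquad P=\prod_{y\notin O}(1-a_y).
\]
Note that $P\ge1-(d-F)\ge F$. For $y\in O$ we may therefore define
\begin{equation}\label{eq:loss}
\delta=\max\Bigl\{0,1-\frac P{2F}\Bigr\}\le\frac12,\qquad v_y=a_y\Bigl(\frac1P-1\Bigr),\qquad \ell_y=\min_{\delta\le x\le1}\bigl(x^2+(1-x)^2v_y\bigr).
\end{equation}

\begin{lem}\label{lem:item}
With this notation, $\E\bigl[1-P+\sum_{y\in O}a_y(1-\ell_y)\bigr]\ge(1-3u)d$.
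\end{lem}

\begin{proof}
Let $\psi(x)=-\ln(1-x)-x=\sum_{i\ge2}x^i/i$, and put
\[
s=\sum_y\psi(ta_y),\qquad q_2=\sum_ya_y^2,\qquad q_3=\sum_ya_y^3,\qquad \mathcal L=\sum_ya_y\E[\ell_y\mid y\in O].
\]
We have $\E P=\prod_y(1-ta_y)=e^{-td-s}$. Using $e^{-t}=4u$ and the concavity of $1-e^{-td}$ in $d$,
\[
1-\E P=(1-e^{-td})+e^{-td}(1-e^{-s})\ge(1-4u)d+4u(1-e^{-s}).
\]
The sum over $O$ in the statement has expectation $u(d-\mathcal L)$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\mathcal L\le4(1-e^{-s}).
\end{equation}
In \eqref{eq:loss}, the choices $x=1$, $x=1/2$ and $x=\max\{\delta,v_y/(1+v_y)\}$ give, respectively,
\begin{equation}\label{eq:three}
\ell_y\le1,\qquad \ell_y\le\frac{1+v_y}4,\qquad \ell_y\le\delta^2+\frac{v_y}{1+v_y}.
\end{equation}
The first bound proves \eqref{eq:goal} when $s\ge\ln(4/3)$. From now on assume $s<\ln(4/3)<0.288$. Since $\psi(2t/3)>0.31$, every $a_y$ is smaller than $2/3$. The series for $\psi$ gives
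\begin{equation}\label{eq:s}
s\ge0.403\,q_2+0.241\,q_3 .
\end{equation}
Put $\zeta=\sum_y\psi(a_y)$. Then
\[
\E[1/P\mid y\in O]=\prod_{y'\ne y}\frac{1-ua_{y'}}{1-a_{y'}}\le e^{t(1-a_y)+\zeta}.
\]
The function $x(e^{t(1-x)+\zeta}-1)$ is concave on $[0,1]$ and vanishes at $0$. Apply Jensen's inequality with weight $a_y$ at the point $a_y$ and weight $1-d$ at $0$. It gives
\begin{equation}\label{eq:V}
V:=\sum_ya_y\E[v_y\mid y\in O]\le q_2\bigl(e^{t(1-q_2)+\zeta}-1\bigr).
\end{equation}

\emph{Case 1: $q_2\ge1/4$.} By \eqref{eq:s}, $s\ge0.1$. The derivative of $\psi(tx)-0.7\psi(x)$ has the sign of $t^2(1-x)-0.7(1-tx)$, so this function first increases and then decreases. It vanishes at $0$, and it is positive at $2/3$ because $\psi(2/3)<0.432$. Hence $\zeta\le s/0.7<0.412$, and $t(1-q_2)+\zeta<1.086<\ln3$.

By \eqref{eq:V} and \eqref{eq:s}, $V\le2q_2\le5s$. The second bound in \eqref{eq:three} gives $\mathcal L\le(1+5s)/4$. This linear function of $s$ is smaller than $4(1-e^{-s})$ at $s=0.1$, where $0.375<0.38$, and at $s=\ln(4/3)$. By concavity, \eqref{eq:goal} holds between these values.

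\emph{Case 2: $q_2<1/4$.} Every $a_y$ is now smaller than $1/2$, so $q_3\le1/8$ and $\zeta\le4\psi(1/2)q_2\le0.78\,q_2\le tq_2$. Thus \eqref{eq:V} gives $V\le(e^t-1)q_2\le1.456\,q_2$. By Jensen's inequality again,
\begin{equation}\label{eq:a}
\sum_ya_y\E\Bigl[\frac{v_y}{1+v_y}\Bigm| y\in O\Bigr]\le\frac{V}{1+V}\le\frac{1.456\,q_2}{1+1.456\,q_2}\le1.456\,q_2-1.55\,q_2^2 .
\end{equation}
Next we bound $\delta$. We have $P\ge e^{F-1-\zeta}$. The function $e^{F-1-\zeta}/(2F)$ is convex in $(F,\zeta)$ for $F>0$, because its logarithm is convex. At $(0.395,0)$ its value is $0.6912\ldots$ and its partial derivatives are $-1.0587\ldots$ and $-0.6912\ldots$ The tangent plane at this point gives
\[
1-\frac P{2F}\le1.06F-0.109+0.7\zeta\le1.06(F-ud)+0.55\,q_2 .
\]
Hence $\delta^2$ is at most the square of the last expression. Given $y\in O$, the variable $F-ud$ has mean $ta_y$ and variance $ut(q_2-a_y^2)$. Therefore
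\begin{align}
\sum_ya_y\E[\delta^2\mid y\in O]&\le1.06^2\,ut\,(q_2-q_3)+\sum_ya_y(1.06\,ta_y+0.55\,q_2)^2\notag\\
&\le0.103\,q_2+1.35\,q_2^2+0.81\,q_3 .\label{eq:b}
\end{align}
The third bound in \eqref{eq:three}, together with \eqref{eq:a} and \eqref{eq:b}, gives
\[
\mathcal L\le1.559\,q_2-0.2\,q_2^2+0.81\,q_3 .
\]
Let $s_0$ be the right-hand side of \eqref{eq:s}. Using $q_2\le1/4$ and $q_3\le1/8$,
\[
4(1-e^{-s})\ge4s_0-2s_0^2\ge1.612\,q_2-0.325\,q_2^2+0.85\,q_3 .
\]
The difference between these two bounds is at least $q_2(0.053-0.125\,q_2)\ge0$. This proves \eqref{eq:goal}.
\end{proof}

\begin{lem}\label{lem:bins}
Let $Y$ be a finite set of bins, $Z$ a finite set of items, and $c\ge0$ an integer. Let $B_y\subseteq Z$, $y\in Y$, be independent random sets of size at most $c$. Put $a_{yz}=\Pr(z\in B_y)$, and assume that $\sum_ya_{yz}\le1$ for every $z$. Independently of these sets and of the other bins, each bin is \emph{open} with probability $u$ and \emph{closed} otherwise. A closed bin $y$ may receive only items of $B_y$. An open bin $y$ may receive up to $c$ arbitrary items $z$ with $a_{yz}>0$. Then the expected maximum number of items that can be assigned is at least $(1-3u)\sum_{y,z}a_{yz}$.
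\end{lem}

\begin{proof}
We may assume $c\ge1$. Condition on the set $O$ of open bins. For each item $z$, define $F_z,P_z,\delta_z,v_{yz},\ell_{yz}$ as above from the positive numbers among $(a_{yz})_y$. Let $x_{yz}$ attain the minimum in \eqref{eq:loss}. All sums below are restricted to pairs with $a_{yz}>0$.

Let $I_z$ indicate that $z$ lies in no set $B_y$ of a closed bin, so that $\E[I_z\mid O]=P_z$. Items with $I_z=0$ are assigned to closed bins. An item with $I_z=1$ offers to each open bin $y$ the fraction
\[
\xi_{yz}=\frac{2(1-x_{yz})a_{yz}}{P_z}
\]
of itself. Its offers sum to at most $2(1-\delta_z)F_z/P_z\le1$. Bin $y$ is offered $X_y=\sum_z\xi_{yz}I_z$ in total, and it accepts $\min\{c,X_y\}\ge X_y-X_y^2/(4c)$. This is a feasible fractional assignment. By the integrality of flows, some integral assignment is at least as large.

Since $\sum_za_{yz}\le c$, the Cauchy--Schwarz inequality and Lemma \ref{lem:var} give
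\[
\E[X_y\mid O]^2\le4c\sum_za_{yz}(1-x_{yz})^2,\qquad
\Var(X_y\mid O)\le4c\sum_za_{yz}(1-x_{yz})^2v_{yz}.
\]
Consequently, for every open bin $y$,
\[
\E[\min\{c,X_y\}\mid O]\ge\sum_za_{yz}\bigl(2(1-x_{yz})-(1-x_{yz})^2(1+v_{yz})\bigr)=\sum_za_{yz}(1-\ell_{yz}).
\]
Given $O$, the expected size of the assignment is thus at least
\[
\sum_z\Bigl(1-P_z+\sum_{y\in O}a_{yz}(1-\ell_{yz})\Bigr).
\]
It remains to average over $O$ and to apply Lemma \ref{lem:item} to each item.
\end{proof}

\subsection{Three-level instances}

\begin{thm}\label{th:algo}
There is a randomized polynomial-time algorithm that, on every $3$-level instance with $\alpha_0\ge\lambda\alpha_1$, where $\lambda\ge1$, returns a schedule with
\[
\E\,C_{\max}\le\Bigl(1+\frac4{\sqrt\lambda}\Bigr)\OPT+u\seq(T_1).
\]
\end{thm}

\begin{proof}
Choose the time unit so that a short task has length $3\alpha_2=1$. A medium task has length $L=3\alpha_1>1$ and can hold $c=\lfloor L/3\rfloor$ short tasks. The letters $r,y,z$ denote long, medium and short tasks.

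The \emph{position} $\sigma$ of $y$ is either a long task $r\in N(y)$ into which $y$ is packed, or the symbol $\circ$ if $y$ is a root. In these positions, $y$ accepts the short tasks of
\[
N(y,r)=N(y)\cap N(r)\cap T_2\qquad\text{and}\qquad N(y,\circ)=N(y)\cap T_2 .
\]
We use nonnegative variables with the following meanings:
\begin{itemize}
\item $x_{y\sigma}$: the task $y$ has position $\sigma$;
\item $f_{y\sigma z}$, for $z\in N(y,\sigma)$: the task $y$ has position $\sigma$ and holds $z$;
\item $p_{rz}$, for $z\in N(r)$: the task $z$ is packed directly into $r$;
\item $s_z$: the task $z$ is a root.
\end{itemize}
Write $X_\sigma=\sum_yx_{y\sigma}$. We minimize $\seq(T_0)+LX_\circ+\sum_zs_z$ subject to
\begin{gather*}
\sum_\sigma x_{y\sigma}=1,\qquad f_{y\sigma z}\le x_{y\sigma},\qquad \sum_zf_{y\sigma z}\le c\,x_{y\sigma},\\
LX_r+\sum_zp_{rz}\le\alpha_0,\qquad \sum_{y,\sigma}f_{y\sigma z}+\sum_rp_{rz}+s_z=1,
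\end{gather*}
for all values of the free indices. By Remark \ref{rem:forest}, the optimum of this linear program is at most $\OPT$. The algorithm has four steps.

\begin{enumerate}
\item Compute an optimal solution of the linear program.
\item Independently for each $y$, draw a position according to $(x_{y\sigma})_\sigma$. Then, independently with probability $u$, \emph{release} $y$, that is, replace its position by $\circ$. Let $k_r$ be the resulting number of medium tasks in position $r$.
\item While the medium tasks in some position $r$ have total length greater than $\alpha_0$, move one of them to position $\circ$.
\item Pack as many short tasks as possible by a maximum flow. A medium task has capacity $c$. The capacity of a long task is the integer part of its remaining idle time. The other short tasks become roots.
\end{enumerate}
The result is feasible by Remark \ref{rem:forest}. Put $Q=\sqrt{|T_0||T_1|}$.

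\emph{Medium tasks.} After Step 2, the expected number of tasks in position $\circ$ is $u|T_1|+tX_\circ$. Since $\E k_r=tX_r\le\alpha_0/L$, Step 3 removes at most $|k_r-\E k_r|+1$ tasks from $r$. We have $\Var k_r\le\E k_r$ and $\sum_r\E k_r\le|T_1|$. Hence $\sum_r\E|k_r-\E k_r|\le\sum_r\sqrt{\E k_r}\le Q$. The expected total length of the medium roots is therefore at most
\begin{equation}\label{eq:medium}
u\seq(T_1)+tLX_\circ+LQ+L|T_0| .
\end{equation}

\emph{Short tasks.} For $R\subseteq T_0$, let $Z_R$ be the set of short tasks all of whose long neighbours lie in $R$. Let $\nu_R$ be the maximum number of tasks of $Z_R$ that can be packed into medium tasks, with the positions of Step 2. Define
\[
D_R=|Z_R|-\nu_R-\sum_{r\in R}(\alpha_0-Lk_r).
\]
By the max-flow min-cut theorem, there is a set $Z'\subseteq T_2$ such that the number of short roots equals $|Z'|$ minus the total capacity of the tasks that accept a member of $Z'$. Let $R$ be the set of long neighbours of $Z'$, so that $Z'\subseteq Z_R$. Each $r\in R$ has capacity at least $\alpha_0-Lk_r-1$. If $j$ medium tasks accept a member of $Z'$ after Step 2, then $\nu_R\le|Z_R\setminus Z'|+cj$, and these tasks still accept a member of $Z'$ after Step 3. Hence there are at most $\max_RD_R+|T_0|$ short roots.

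We now bound $\E D_R$ for a fixed $R$. Put
\[
X_R=\sum_{r\in R}X_r,\qquad \Phi=\sum_{z\in Z_R}\sum_{y,\sigma}f_{y\sigma z}.
\]
Suppose that $y$ draws the position $\sigma$ in Step 2, before a possible release. The numbers $f_{y\sigma z}/x_{y\sigma}$, for $z\in Z_R\cap N(y,\sigma)$, lie in $[0,1]$ and sum to at most the integer $c$. They are therefore the marginals of a random set $B_y\subseteq Z_R\cap N(y,\sigma)$ of size at most $c$. Draw these sets independently, for the analysis only. Then $\Pr(z\in B_y)=\sum_\sigma f_{y\sigma z}$ for $z\in Z_R$. Lemma \ref{lem:bins}, with the released tasks as open bins, gives
\[
\E\nu_R\ge(1-3u)\Phi .
\]
Tasks of $Z_R$ have no long neighbour outside $R$. The constraints of the linear program thus give
\[
|Z_R|\le\Phi+\alpha_0|R|-LX_R+\sum_zs_z,\qquad 3\Phi\le3c(X_R+X_\circ)\le L(X_R+X_\circ).
\]
Since $\E\sum_{r\in R}k_r=tX_R$, we obtain
\[
\E D_R\le3u\Phi-uLX_R+\sum_zs_z\le uLX_\circ+\sum_zs_z .
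\]
Changing the position of one medium task changes $D_R$ by at most $c+L\le4L/3$. We apply \eqref{eq:max} to the $2^{|T_0|}$ functions $D_R$, and note that $\frac43\sqrt{(\ln2)/2}<1$. The expected number of short roots is at most
\begin{equation}\label{eq:short}
uLX_\circ+\sum_zs_z+LQ+|T_0| .
\end{equation}

\emph{Total length.} Adding $\seq(T_0)$, \eqref{eq:medium} and \eqref{eq:short} gives
\[
\E\,C_{\max}\le\OPT+u\seq(T_1)+2LQ+2L|T_0| .
\]
By Remark \ref{rem:is}, $L|T_0|\le\seq(T_0)/\lambda\le\OPT/\lambda$ and $L|T_1|\le\OPT$. Hence $LQ\le\OPT/\sqrt\lambda$, and the theorem follows.
\end{proof}

\begin{cor}\label{cor}
On $\lambda$-separated $3$-level instances, the algorithm has ratio $1+u+4/\sqrt\lambda$. On the light ones it has ratio $1+u/3+4/\sqrt\lambda$. Unless $\NP=\mathcal{RP}$, the infimum of the ratios achievable in randomized polynomial time on light $\lambda$-separated $3$-level instances tends to $1+u/3$ as $\lambda\to\infty$.
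\end{cor}

\begin{proof}
By Remark \ref{rem:is}, $\seq(T_1)\le\OPT$ in general, and $\seq(T_1)\le\OPT/3$ on light instances. The ratios follow from Theorem \ref{th:algo}, and the matching lower bound is Theorem \ref{th:three}.
\end{proof}

\section{Conclusion}

Unless $\mathcal P=\NP$, the ratio for $1|\alpha(t_i),G|C_{\max}$ cannot be lowered to $1.0443$, even when every task is tiny compared with any task that can hold it. For $3$-level instances with widely separated stretch factors, we have identified the best coefficient $u$ of the additive error, and the best ratio $1+u/3$ on light instances.

Three questions remain. We do not know whether the ratio $1+u/3$ can be approached without the lightness assumption. We have no matching algorithm for four or more levels, where the bounds $\rho_n$ need not be optimal. Finally, our reduction relies on triangles, so the exact thresholds for the bipartite classes of \cite{DGKS} call for a different construction.

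\end{document}
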